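# INVARIANT TORI AND THE ASYMPTOTIC VARIANCE OF DRIFT ACCELERATED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a $C^1$ equilibrium preserving drift with nondegenerate zeros on a closed oriented three-manifold. We show that accelerating the drift sends the asymptotic variance uniformly to zero exactly when its rectifiable invariant tori form a family of modulus zero. One dense orbit is therefore enough, which is false in every higher dimension. If in addition the periodic orbits fill a null set, we express the limiting variance through an integral over the invariant tori. The main step is a structure theorem for the level sets of $H^1$ first integrals.

## INTRODUCTION

A large equilibrium preserving drift lowers the asymptotic variance of a Langevin diffusion. Franke, Hwang, Ouled Said and Pai (2021) showed that the variance tends to zero uniformly over the unit ball of $L^2$ precisely when the drift has no nonconstant first integral in $H^1$ (see [13]). The same first integrals govern principal eigenvalues, effective diffusivities and front speeds at large drift (see [6], [7] and [25]). This leaves open what the condition says about the orbits of the drift. From dimension three on, an $H^1$ first integral may be discontinuous even where the drift does not vanish, and the usual way to exclude it is to prove ergodicity.

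We answer this question on closed oriented three-manifolds, for every $C^1$ drift with nondegenerate zeros. No integrability and no global cross-section are assumed. We prove that almost every level set of an $H^1$ first integral consists of invariant tori, up to a set of zero area (Theorem 2.4). We deduce that the variance vanishes uniformly if and only if the invariant tori have modulus zero in the sense of Fuglede (Theorem 2.7). In particular, a single dense orbit suffices. When the periodic orbits fill a null set, the modulus is a measure and gives a formula for the limiting variance (Theorem 2.11). If also the first Betti number is zero, the formula reads

$$\lim_{|c|\to\infty}\sigma_{cb}^2(f)=2\int\Big(\int_{\text{one side of }\Sigma}f\,d\pi\Big)^2\,\mathrm{Mod}(d\Sigma).$$

Under the same assumptions on zeros and periodic orbits, we determine which mean zero periodic flows in $\mathbb R^3$ give maximal enhanced diffusion in a rational direction (Theorem 2.12). Finally, on every torus of dimension at least four we construct an analytic drift whose orbits are all dense, but which hardly reduces the worst-case variance (Theorem 2.13).

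## 1. MATHEMATICAL SETTING

Let $M$ be a smooth closed connected oriented Riemannian manifold. Let $U\in C^2(M)$ be such that $d\pi=e^{-U}d\mathrm{vol}$ is a probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, both for functions and for vector fields. The space of real mean zero functions is $L^2_0$.

Let $b$ be a $C^1$ vector field with $\operatorname{div}(be^{-U})=0$. Its flow $\Phi_s$ is $C^1$ and preserves $\pi$. Put

$$L=\Delta-\nabla U\cdot\nabla,\qquad L_{cb}=L+c\,b\cdot\nabla .$$

The asymptotic variance of $f\in L_0^2$ and the worst-case variance are

$$\sigma^2_{cb}(f)=-2\langle f,L_{cb}^{-1}f\rangle,\qquad V(c)=\sup\{\sigma^2_{cb}(f): f\in L^2_0,\ \|f\|\le1\}.$$

Let $\mathcal N=\{u\in H^1(M): b\cdot\nabla u=0\}$ be the space of first integrals. Let $P$ be the projection onto its mean zero part, orthogonal for the Dirichlet form. Then

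$$\sigma_\infty^2(f):=\lim_{|c|\to\infty}\sigma^2_{cb}(f)=2\|\nabla PL^{-1}f\|^2 .$$

This is due to Hwang, Normand and Wu (2015) and to Duncan, Lelièvre and Pavliotis (2016) (see [16], [9] and [13, Theorem 2.1]). Moreover, by [13, Theorem 2.4],

$$\lim_{|c|\to\infty}V(c)=0\iff \mathcal N\text{ contains only constants}.\tag{1}$$

Let $\Pi$ be the orthogonal projection onto the closed space of vector fields $\mathcal G=\{\nabla u:u\in\mathcal N\}$. If $\langle j,\nabla g\rangle=\langle f,g\rangle$ for all $g\in H^1$, then

$$\sigma^2_\infty(f)=2\|\Pi j\|^2.\tag{2}$$

Indeed, $\|\Pi j\|$ and $\|\nabla PL^{-1}f\|$ both equal $\sup\{\langle f,u\rangle:u\in\mathcal N,\ \|\nabla u\|\le1\}$. One such field is $j_f=-\nabla L^{-1}f$.

Geometric descriptions of $\mathcal N$ were known in special situations. In dimension three, a regular level of a smooth first integral which contains no zero of $b$ is a union of tori, as in Arnold's theorem on steady Euler flows (see [5]). Rey-Bellet and Spiliopoulos (2015) computed $\sigma^2_\infty$ from a diffusion on a graph. They assume that $U$ is a Morse first integral and that the fast motion is uniquely ergodic on the components of its levels, and they ask how their expression is related to the projection formula (see [20, Remark 2.4]). El Smaily and Kirsch characterized by their streamlines the planar flows which speed up fronts linearly. In higher dimension they treated certain flows with ergodic components of positive volume (see [10] and [11]). Sznitman and Widmayer (2026) gave a flow on the three-torus which has a nonconstant continuous first integral but none in $H^1$ (see [23, Example 2]).

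For the rest of this section let $\dim M=3$. We write $\mathcal H^k$ for Hausdorff measure and put $dA=e^{-U}d\mathcal H^2$. A *transversal* is a smooth surface to which $b$ is nowhere tangent. A *flow box* is a chart $(y,s)\mapsto\Phi_s(y)$ on $D\times I$, where $D$ is a transversal disc and $I$ is an interval. A *holonomy* is a $C^1$ diffeomorphism $y\mapsto\Phi_{\tau(y)}(y)$ between open subsets of transversals, with continuous travel time $\tau$.

By an *invariant torus* we mean an invariant set $\Sigma\subset\{b\neq0\}$ which is homeomorphic to the two-torus and which in small flow boxes has the form $\gamma\times I$, with $\gamma$ a one-dimensional topological submanifold of finite length. Let $\mathcal T$ be the family of all invariant tori, with the Hausdorff metric.

Since $M$ is oriented, each $\Sigma\in\mathcal T$ is two-sided. We choose a side and let $\nu$ be the unit normal pointing to it, which exists $\mathcal H^2$-almost everywhere. The vector measure $T_\Sigma=\nu\,\mathcal H^2|_\Sigma$ is locally the gradient of the indicator function of that side. It therefore defines a class $[\Sigma]$ in the countable group $H^1(M;\mathbb Z)$, and

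$$[\Sigma]=[\Sigma']\ \Longrightarrow\ T_{\Sigma'}-T_{\Sigma}=\nabla\kappa\ \text{ for an integer valued }\kappa\in BV(M).\tag{3}$$

The flux of a field $j$ is $\mathrm{Fl}_\Sigma(j)=\int_\Sigma j\cdot\nu\,dA$. Since $T_\Sigma$ is locally a gradient and $b\cdot\nu=0$, we have

$$\mathrm{Fl}_\Sigma(e^U\operatorname{curl}a+gb)=0\qquad\text{for all }a,g\text{ of class }C^1.\tag{4}$$

Let $\mathcal K=\{e^Uh: h\text{ a harmonic vector field}\}$. Its dimension is the first Betti number $b_1(M)$. By (3), the flux of an element of $\mathcal K$ depends only on $[\Sigma]$.

The *modulus* of a family $\mathcal F\subset\mathcal T$ is

$$\mathrm{Mod}(\mathcal F)=\inf\Big\{\|g\|^2:\ g\ge0\text{ Borel},\ \int_\Sigma g\,dA\ge1\text{ for all }\Sigma\in\mathcal F\Big\}.$$

It is an outer measure, and "almost every torus" refers to it. We use two results of Fuglede (1957) (see [14]).

**(F1)** $\mathrm{Mod}(\mathcal F)=0$ if and only if some Borel $g\geq 0$ in $L^2$ has infinite integral over every $\Sigma\in\mathcal F$. In particular, a $\pi$-null set meets almost every torus in zero area, and the flux of an $L^2$ field is defined for almost every torus.

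**(F2)** If $j_n\to j$ in $L^2$, then along a subsequence $\int_\Sigma|j_n-j|\,dA\to0$ for almost every torus.

Sobolev functions are always given their values at Lebesgue points. For $v\in H^1$ on an $n$-dimensional manifold and Borel $g\ge0$, the coarea formula states that

$$\int g|\nabla v|\,d\mathrm{vol}=\int_{\mathbb R}\int_{\{v=t\}}g\,d\mathcal H^{n-1}\,dt.\tag{5}$$

For almost every $t$, the set $\{v>t\}$ has finite perimeter. Up to $\mathcal H^{n-1}$-null sets, its reduced boundary is $\{v=t\}$ and its inner normal is $\nabla v/|\nabla v|$ (see [12, 4.5.9] and [17]).

## 2. MAIN RESULTS

**2.1. The case of drifts with nondegenerate zeros.** Throughout this subsection we assume:

**(A1)** $\dim M=3$, and $Db$ is invertible at every zero of $b$.

The drift may have no zeros at all. At a zero, $Db$ has trace zero, so a pair of imaginary eigenvalues would force the third eigenvalue to vanish. Hence the zeros are finitely many hyperbolic saddles.

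Fix $u\in\mathcal N$. In a flow box we have $u(y,s)=v(y)$ with $v\in H^1_{\rm loc}$, and $(y,s)$ is a Lebesgue point of $u$ exactly when $y$ is one of $v$. Thus $u$ restricts to an $H^1_{\rm loc}$ function on every transversal, and holonomies preserve these restrictions.

A *$t$-arc* is a nondegenerate rectifiable simple arc in a transversal, on which $u=t$ holds $\mathcal H^1$-almost everywhere. Holonomies map $t$-arcs to $t$-arcs.

**Lemma 2.1.** *Let $q$ be a point of a transversal $S$. There is at most one $t$ such that $q$ lies in the closure of a connected countable union of $t$-arcs of $S$.*

*Proof.* Use coordinates on $S$ centered at $q$. For almost every small $r$, the function $u$ is absolutely continuous on the circle $|y|=r$, and

$$\Big(\operatorname*{osc}_{|y|=r}u\Big)^2\le Cr\int_{|y|=r}|\nabla u|^2\,d\mathcal H^1 .$$

A set as in the statement meets every small circle. Its points where $u=t$ fails form an $\mathcal H^1$-null set, so they account for a null set of radii. If two values $t\ne t'$ were possible, the oscillation would be at least $|t-t'|$ for almost every small $r$. Dividing by $r$ and integrating would give $\nabla u\notin L^2$. $\square$

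The next proof uses Moore's theorem: a family of pairwise disjoint simple triods in the plane is countable (see [18]). A simple triod consists of three arcs which meet only at a common endpoint. This way of studying level sets comes from Alberti, Bianchini and Crippa (2013) for Lipschitz functions, and was used by Ntalampekos (2020) for continuous Sobolev functions (see [1] and [19]). Here Lemma 2.1 replaces continuity.

**Lemma 2.2.** *Let $S$ be a transversal and let $\Gamma_t$ be the union of its $t$-arcs. For almost every $t$:*

- *i) $\Gamma_t$ is a countable disjoint union of connected one-dimensional topological submanifolds which are closed in $S$. We call them $t$-curves. Every $t$-arc lies in one of them.*
- *ii) $\Gamma_t$ equals $S\cap\{u=t\}$ up to an $\mathcal H^1$-null set.*
- *iii) Along each $t$-curve, the gradient of $u|_S$ is almost everywhere normal and points to one fixed side.*

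*Proof.* By Lemma 2.1 the sets $\Gamma_t$ are pairwise disjoint. Only countably many of them contain a simple triod, and we discard these levels.

Let $D$ be a relatively compact coordinate disc. After a cutoff, $u$ agrees near $\overline D$ with a compactly supported $v\in H^1(\mathbb R^2)$. For almost every $t$, the oriented boundary of $\{v>t\}$ is a countable sum of oriented rectifiable Jordan curves $J_i$ whose lengths add up to the perimeter (see [12, 4.2.25] or [2]). So the $J_i$ make up $\{v=t\}$ up to a null set, and along each of them $\nabla v$ is normal and points to one fixed side.

Call the components of the sets $J_i\cap D$ *pieces*. They are closed submanifolds of $D$ contained in $\Gamma_t$. A $t$-arc in $D$ has positive length, so it meets a piece. It cannot leave a piece which it meets, since it would then form a triod with that piece. In particular, two pieces which meet coincide.

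The pieces of countably many discs covering $S$ therefore glue to a one-dimensional manifold. Its components are the $t$-curves. A $t$-curve which is not a Jordan curve inside $D$ meets $D$ in pieces running to $\partial D$. Their total length is finite, so only finitely many meet a given compact subset of $D$. Thus each $t$-curve is a closed submanifold of $S$. $\square$

We next recall the local picture at a saddle. Take coordinates $(y,z)$ along the stable and unstable subspaces, with adapted Euclidean norms. For small $r$ put

$$B=\{|y|\le r,\ |z|\le r\},\qquad F^-=\{|y|=r,\ |z|<r\},\qquad F^+=\{|z|=r,\ |y|<r\}.$$

The faces $F^\pm$ are transversals, and so is $\{|z|=r,\ |y|<3r\}$. A half orbit which stays in $B$ converges to the saddle. Let $K^-\subset F^-$ and $K^+\subset F^+$ be the traces of the local stable and unstable manifolds. One of them is a pair of points and the other is a circle.

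Passage through $B$ is a holonomy from $F^-\setminus K^-$ onto $F^+\setminus K^+$. The entry point approaches $K^-$ if and only if the exit point approaches $K^+$, and the travel time then tends to infinity. We take the blocks $B$ disjoint, and let $Y$ be the union of the global stable and unstable manifolds of all saddles.

**Lemma 2.3.** *For all but countably many $t$, no $t$-arc meets $Y$.*

*Proof.* By holonomy it suffices to consider $t$-arcs in $F^\pm$ which meet $K^\pm$. Reversing time if necessary, suppose that $K^-$ is a pair of points. By Lemma 2.1, after discarding two values of $t$, no connected countable union of $t$-arcs in $F^-$ accumulates at $K^-$.

Consider a $t$-arc in $F^+$ which meets the circle $K^+$ without being contained in it. It has a half open subarc in $F^+\setminus K^+$ which tends to $K^+$. The preimage of this subarc in $F^-$ accumulates at $K^-$, which has been excluded. Finally, the circle $K^+$ contains only countably many pairwise disjoint arcs. $\square$

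**Theorem 2.4.** *Assume (A1) and let $u\in\mathcal N$. For almost every $t$ there is a countable family $\mathcal L_t\subset\mathcal T$ whose union is $\{u=t\}$ up to a set of zero area. All these tori, over all these levels, are pairwise disjoint. On each of them $\nabla u/|\nabla u|=\pm\nu$ almost everywhere, with a constant sign, and the flow preserves a finite measure of full support.*

*Proof.* Only countably many transversals will be used, so a single null set of levels has to be discarded in Lemmas 2.2 and 2.3.

*Step 1: leaves.* Cover $\{b\neq0\}$ by countably many flow boxes $D\times I$. The sets $\gamma\times I$, with $\gamma$ a $t$-curve of $D$, glue to a topological surface, because holonomies preserve $t$-arcs. Its topology may be finer than that of $M$. Let $\mathcal L_t$ be the countable family of its components, which we call leaves.

Each leaf is invariant, and the flow is continuous in the leaf topology. Leaves avoid $Y$ by Lemma 2.3. Leaves of different levels are disjoint by Lemma 2.1. The main task is to show that every leaf is compact in its own topology. Finite area alone does not give this, since a leaf could contain infinitely many thin tubes.

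*Step 2: a finite system of transversals.* Let $Q$ be the complement of the interiors of the blocks. It is compact and contains no zero. Choose finitely many transversal discs, each with a smaller closed subdisc, such that the orbit of every point of $Q$ crosses the interior of a subdisc at a time in $(0,2)$.

Let $S$ be the disjoint union of these discs and of the surfaces $\{|z|=r,\ |y|<2r\}$. Let $S'\subset S$ be the compact union of the subdiscs and the sets $\overline{F^+}$. We may take each component of $S$ relatively compact in a larger transversal, so that $u|_S\in H^1(S)$. An orbit outside $Y$ visits $Q$, and hence the interior of $S'$, at arbitrarily large positive and negative times.

We claim that each $x\in S'$ has a neighborhood $N_x$ in $S$ and a holonomy $h_x$ such that

$$h_x\text{ is defined on }N_x\setminus Y,\text{ takes values in }S',\text{ and has travel time at least }1.\tag{6}$$

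If the forward orbit of $x$ does not converge to a saddle, take the holonomy to a late crossing of the interior of $S'$. Otherwise the orbit of $x$ crosses some $K^-$. Compose the holonomy from a neighborhood of $x$ to $F^-$ with the passage through the block. The result is defined at all points not sent to $K^-$ and has values in $F^+$. Its travel time exceeds $1$ if $N_x$ is small. This proves the claim.

Choose $\varepsilon>0$ such that every $\varepsilon$-ball of $S$ with center in $S'$ is relatively compact in some $N_x$.

*Step 3: a conserved mass.* Let $n_S$ be the unit normal of $S$. Holonomies preserve the finite measure $\lambda=|b\cdot n_S|\,A|_S$, since $\pi=\lambda\otimes ds$ in flow boxes. Define

$$m_t=\frac{|b\cdot n_S|\,e^{-U}}{|\nabla_S u|}\,\mathcal H^1\big|_{S\cap\{u=t\}} .$$

By (5), $\int m_t\,dt$ is the restriction of $\lambda$ to $\{\nabla_Su\neq0\}$. For almost every $t$, the set $S\cap\{u=t\}$ has finite length, $m_t$ is finite, and every $t$-arc has positive mass.

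A given holonomy preserves $\lambda$, the function $u$ and the set $\{\nabla_Su\ne0\}$. By uniqueness of disintegration it preserves $m_t$ for almost every $t$. The set $\{(y,s)\in S\times\mathbb R:\Phi_s(y)\in S\}$ is covered by the graphs of the travel times of countably many holonomies. Hence, for almost every $t$, all holonomies of $S$ preserve $m_t$. Fix such a level.

*Step 4: compactness.* Let $\Sigma$ be a leaf, and let $\mathcal C$ be the set of $t$-curves of $S$ which lie in $\Sigma$ and meet $S'$. Call a curve *short* if its length is less than $\varepsilon$. Step 3 gives two finiteness properties: only finitely many curves are not short, and only finitely many curves have any prescribed mass.

A short $\gamma\in\mathcal C$ is closed and relatively compact in $S$, so it is a Jordan curve. It lies in some $N_x\setminus Y$. By (6), $h_x(\gamma)$ is a Jordan curve made of $t$-arcs, so it belongs to $\mathcal C$. It has the same mass as $\gamma$. Choose one such image and call it the successor of $\gamma$.

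Starting from a short curve, take successors as long as the curves are short. Since the mass stays the same, the sequence either reaches a curve which is not short, or repeats.

Suppose that some sequence repeats. Then there are a Jordan curve $\gamma\in\mathcal C$ and a continuous $\tau\ge1$ such that $y\mapsto\Phi_{\tau(y)}(y)$ is a homeomorphism of $\gamma$. Consequently

$$\bigcup_{s\in\mathbb R}\Phi_s(\gamma)=\{\Phi_s(y):y\in\gamma,\ 0\le s\le\tau(y)\}.$$

The left side is open in the leaf and the right side is compact. So this set is all of $\Sigma$, and $\Sigma$ is compact.

Suppose that no sequence repeats. Then every curve of $\mathcal C$ has the mass of one of the finitely many curves which are not short. Hence $\mathcal C$ is finite, and $\Sigma\cap S'$ is compact in the leaf topology. This set avoids $Y$. By (6) and compactness, there is $s_0$ such that each of its points returns to it at a time in $[1,s_0]$. Every point of $\Sigma$ has crossed $S'$ in the past. Therefore $\Sigma=\bigcup_{0\le s\le s_0}\Phi_s(\Sigma\cap S')$, which is compact.

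*Step 5: conclusion.* A compact leaf is an embedded closed surface, and in a small flow box it consists of finitely many sets $\gamma\times I$. It is two-sided by Lemma 2.2 iii), hence orientable. It carries a flow without fixed points, so its Euler characteristic vanishes by the Lefschetz theorem. Thus it is an invariant torus.

The claims on $\{u=t\}$ and on the normal follow from Lemma 2.2 in flow boxes. The measures $m_t\otimes ds$ glue to an invariant measure of full support on each leaf, which is finite by compactness. $\square$

We now relate $\mathcal G$ to fluxes. The argument is modeled on the duality between capacity and the modulus of separating surfaces (see [14] and [24]).

**Proposition 2.5.** *Assume (A1). A field $j\in L^2$ is orthogonal to $\mathcal G$ if and only if there is $k\in\mathcal K$ with $\mathrm{Fl}_\Sigma(j-k)=0$ for almost every torus.*

*Proof.* Let $\mathcal Z$ be the space of fields $e^U\operatorname{curl}a+gb$ with smooth $a$ and $g$. By the Hodge decomposition, a field is orthogonal to $\mathcal K+\mathcal Z$ exactly when it is a gradient and is pointwise orthogonal to $b$. Since $\mathcal K$ has finite dimension, this gives $\mathcal G^\perp=\mathcal K+\overline{\mathcal Z}$. By (4) and (F2), each element of $\overline{\mathcal Z}$ has zero flux through almost every torus. So the condition is necessary.

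Conversely, let $u\in\mathcal N$. For Borel $g\geq0$, Theorem 2.4 and (5) give

$$\int g|\nabla u|\,d\pi=\int_{\mathbb R}\sum_{\Sigma\in\mathcal L_t}\int_\Sigma g\,dA\,dt.\tag{7}$$

The left side is finite for $g\in L^2$. By (F1), a family of modulus zero is therefore disjoint from $\mathcal L_t$ for almost every $t$. Since $k$ is orthogonal to gradients,

$$\langle j,\nabla u\rangle=\langle j-k,\nabla u\rangle=\int_{\mathbb R}\sum_{\Sigma\in\mathcal L_t}\pm\,\mathrm{Fl}_\Sigma(j-k)\,dt=0.\qquad\square$$

**Lemma 2.6.** *Let $W$ be a Borel set outside which every element of $\mathcal G$ vanishes almost everywhere. Then $A(\Sigma\setminus W)=0$ for almost every torus.*

*Proof.* Let $w$ run through a countable, uniformly dense set of continuous vector fields. Each field $1_{M\setminus W}\,w$ is orthogonal to $\mathcal G$. By Proposition 2.5, outside one family of modulus zero, the fluxes of all these fields depend only on $[\Sigma]$. Hence so does the measure $A|_{\Sigma\setminus W}$.

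Select one of the remaining tori in each class which occurs, and let $N$ be their union. For every remaining torus, $A(\Sigma\setminus W)\le A(\Sigma\cap N)$. Since $\pi(N)=0$, the claim follows from (F1). $\square$

These preparations give the geometric criterion.

**Theorem 2.7.** *Assume (A1). The following are equivalent:*

- *i) $\lim_{|c|\to\infty}V(c)=0$;*
- *ii) $\mathrm{Mod}(\mathcal T)=0$.*

*Moreover, for every $f\in L^2_0$,*

$$\sigma_\infty^2(f)=2\min\big\{\|j\|^2:\ j\in L^2,\ k\in\mathcal K,\ \mathrm{Fl}_\Sigma(j)=\mathrm{Fl}_\Sigma(j_f+k)\text{ for almost every }\Sigma\big\}.\tag{8}$$

*Proof.* By (1), statement i) means that $\mathcal G=\{0\}$. In that case Lemma 2.6 applies with $W=\emptyset$. Every torus has positive area, so ii) holds. If ii) holds, Proposition 2.5 shows that every field is orthogonal to $\mathcal G$, so $\mathcal G=\{0\}$.

By (2), $\sigma^2_\infty(f)$ is the minimum of $2\|j\|^2$ over all $j$ with $j-j_f\perp\mathcal G$. Proposition 2.5 turns this into (8). $\square$

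**Corollary 2.8.** *Assume (A1). If $b$ has a dense orbit, then $V(c)\to0$.*

*Proof.* Otherwise there is a nonconstant $u\in\mathcal N$. By (7), $\mathcal L_t$ is nonempty for a set of levels of positive measure. So there are uncountably many disjoint invariant tori, and two of them have the same class. The function $\kappa$ in (3) is nonconstant, and it is locally constant off these two tori. Their complement is thus disconnected. Its components are open and invariant, so no orbit is dense. $\square$

Constantin, Kiselev, Ryzhik and Zlatoš (2008) call $b$ relaxation enhancing if the norm of $e^{sL_{cb}}$ on $L_0^2$ tends to zero as $c\to\infty$, for every $s>0$. They prove that this holds exactly when $b\cdot\nabla$ has no nonconstant complex eigenfunction in $H^1$ (see [8]). An $H^1$ version of Schwartzman's argument on continuous eigenfunctions (see [22]) now makes their criterion geometric.

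**Corollary 2.9.** *Assume (A1), and assume that $\langle b,h\rangle=0$ for all harmonic fields $h$. Then $b$ is relaxation enhancing if and only if $\mathrm{Mod}(\mathcal T)=0$. In particular, one dense orbit suffices.*

The additional assumption holds if $b_1(M)=0$. It also holds for mean zero drifts on a flat torus with constant $U$.

*Proof.* If $\mathrm{Mod}(\mathcal T)>0$, there is a nonconstant first integral, and it is an eigenfunction.

Suppose that $\mathrm{Mod}(\mathcal T)=0$ and $b\cdot\nabla\phi=i\mu\phi$, with $\mu$ real and $0\ne\phi\in H^1$. Then $|\phi|\in\mathcal N$ is constant, say equal to $1$. Hence $\nabla\phi=i\phi w$, where $w=\operatorname{Im}(\bar\phi\nabla\phi)$. The gradients of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ are parallel, so

$$\operatorname{curl}w=2\,\nabla\operatorname{Re}\phi\times\nabla\operatorname{Im}\phi=0 .$$

Thus $w$ is the sum of a gradient and a harmonic field, and $\mu=\langle b,w\rangle=0$. So $\phi$ is a first integral, and hence constant. $\square$

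Remark 1 : The condition on the zeros cannot be dropped from Theorem 2.7. Take a smooth area preserving flow on a surface of genus two for which every orbit closure contains a zero, for instance a minimal translation flow slowed down at its cone points. Let it act on the product of the surface with a circle, fixing the second coordinate. There are nonconstant smooth first integrals, but $\mathcal T$ is empty.

**2.2. The case of drifts with few periodic orbits.** We now add the assumption:

**(A2)** The periodic points of the flow form a $\pi$-null set.

For smooth $U$, both (A1) and (A2) hold for generic smooth drifts, by the conservative Kupka–Smale theorem (see [21]). Call an invariant torus *irrational* if its flow is topologically conjugate to a time change of an irrational linear flow. Every orbit of such a torus is dense in it.

Choose $u\in\mathcal N$ and a Borel version of $\nabla u$ such that all elements of $\mathcal G$ vanish almost everywhere outside $W=\{\nabla u\ne0\}$. To obtain it, take a dense sequence $(u_n)$ in the $H^1$ unit ball of $\mathcal N$. By Fubini's theorem, $u=\sum2^{-n}\xi_nu_n$ works for almost every choice of independent uniform $\xi_n\in[0,1]$.

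**Lemma 2.10.** *Assume (A1) and (A2). There is a Borel set $E\subset\mathbb R$ of full measure such that the family $\mathcal L=\bigcup_{t\in E}\mathcal L_t$ has the following properties:*

- *i) every $\Sigma\in\mathcal L$ is irrational and satisfies $0<\int_\Sigma|\nabla u|\,dA<\infty$;*
- *ii) almost every point of $W$ lies on a torus of $\mathcal L$;*
- *iii) $\mathrm{Mod}(\mathcal T\setminus\mathcal L)=0$.*

*Proof.* We use the classical theory of Poincaré and Kneser (see [4]). If a continuous flow on the two-torus has no fixed point and preserves a finite measure of full support, then either all its orbits are periodic or it is irrational in the above sense. By (A2) and (7), the first alternative occurs in $\mathcal L_t$ only for a null set of levels. The bounds in i) follow from Theorem 2.4 and from (7) with $g=|\nabla u|$. This defines $E$.

Let $W_0$ be the union of the tori of $\mathcal L$. In a flow box, $(y,s)\in W_0$ means that $y$ lies on an injective Lipschitz path $\alpha:[0,1]\to D$ with $u\circ\alpha=t$ almost everywhere, for some $t\in E$. So $W_0$ is locally the projection of a Borel set, and it is Lebesgue measurable. By (5) and Theorem 2.4, $\pi(W\setminus W_0)=0$.

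By Lemma 2.6 and (F1), almost every torus meets $W_0$. Being closed and invariant, it then contains a torus of $\mathcal L$. By invariance of domain the two coincide. $\square$

**Theorem 2.11.** *Assume (A1) and (A2). Then $\mathrm{Mod}$ is a $\sigma$-finite measure on the Borel subsets of $\mathcal T$, and for every $f\in L^2_0$*

$$\sigma_\infty^2(f)=2\min_{k\in\mathcal K}\int_{\mathcal T}\mathrm{Fl}_\Sigma(j_f+k)^2\,\mathrm{Mod}(d\Sigma).\tag{9}$$

*If $b_1(M)=0$, every torus $\Sigma$ bounds a region $G_\Sigma$, and*

$$\sigma_\infty^2(f)=2\int_{\mathcal T}\Big(\int_{G_\Sigma}f\,d\pi\Big)^2\,\mathrm{Mod}(d\Sigma).\tag{10}$$

*Proof.* Let $\Sigma(x)$ be the closure of the orbit of $x$. It is the limit of the orbit segments over $[-n,n]$, so it is a Borel function of $x$.

For Borel $g\ge0$, the map $K\mapsto\int_Kg\,dA$ is Borel on the compact sets of finite area. Indeed, for closed $F$ the Hausdorff premeasures of $K\cap F$, defined with open covers, are upper semicontinuous in $K$, and a monotone class argument applies.

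Put $w(K)=\int_K|\nabla u|\,dA$. Define $\rho(x)=|\nabla u(x)|/w(\Sigma(x))$ where $\Sigma(x)$ has finite area and $0<w(\Sigma(x))<\infty$, and $\rho(x)=0$ elsewhere. Then $\int_\Sigma\rho\,dA=1$ for every $\Sigma\in\mathcal L$.

Let $R$ be the image of the measure $\rho^2\pi$ under $x\mapsto\Sigma(x)$. By Lemma 2.10 it is a measure on $\mathcal T$. It is finite on each set $\{w\ge1/n\}$, so it is $\sigma$-finite. For Borel functions $g\geq0$ on $M$ and $\theta\ge0$ on $\mathcal T$,

$$\int g(x)\,\theta(\Sigma(x))\,\rho(x)\,d\pi=\int_E\sum_{\Sigma\in\mathcal L_t}\frac{\theta(\Sigma)}{w(\Sigma)}\int_\Sigma g\,dA\,dt=\int\theta(\Sigma)\Big(\int_\Sigma g\,dA\Big)R(d\Sigma).$$

The first equality is (7). Its special case $g=\rho$ identifies $R$ and gives the second. By the Cauchy–Schwarz inequality,

$$\int\theta(\Sigma)\Big(\int_\Sigma g\,dA\Big)R(d\Sigma)\le\|g\|\,\|\theta\|_{L^2(R)} .$$

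Since $\theta$ is arbitrary and $R$ is $\sigma$-finite,

$$\int\Big(\int_\Sigma g\,dA\Big)^2R(d\Sigma)\le\|g\|^2.\tag{11}$$

Let $\mathcal F\subset\mathcal T$ be Borel. Inequality (11) gives $R(\mathcal F)\le\mathrm{Mod}(\mathcal F)$. The function $\rho(x)1_{\mathcal F}(\Sigma(x))$, with $1_{\mathcal F}$ extended to a Borel function on compact sets, is admissible for $\mathcal F\cap\mathcal L$. Its squared norm is $R(\mathcal F)$. By Lemma 2.10 iii), $\mathrm{Mod}(\mathcal F)\le R(\mathcal F)$. So $\mathrm{Mod}=R$ on Borel families. By (F1) and (11), every family of modulus zero is $R$-null.

Orient the tori of $\mathcal L$ by $\nabla u$. Fix $k\in\mathcal K$ and put

$$\theta(\Sigma)=\int_\Sigma(j_f+k)\cdot\frac{\nabla u}{|\nabla u|}\,dA,$$

which equals $\mathrm{Fl}_\Sigma(j_f+k)$ for almost every torus. If a field $j$ has these fluxes, (11) with $g=|j|$ gives $\|j\|^2\ge\int\theta^2\,dR$. The field $j=\theta(\Sigma(x))\,\rho\,\nabla u/|\nabla u|$ has these fluxes and gives equality. Thus (9) follows from (8).

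If $b_1(M)=0$, then $\mathcal K=\{0\}$ and $H^1(M;\mathbb Z)=0$, so every torus bounds. For smooth $g$, the divergence theorem gives $|\mathrm{Fl}_\Sigma(\nabla g)|=|\int_{G_\Sigma}Lg\,d\pi|$. Approximating $L^{-1}f$ in $H^2$ and using (F2) yields (10). $\square$

Remark 2 : If the tori are the levels of a smooth function $u$, then $\mathrm{Mod}(d\Sigma)=dt\big/\!\int_{\{u=t\}}|\nabla u|\,dA$. This is the scale measure of the averaged one-dimensional diffusion, and (10) is the usual formula for its asymptotic variance. Theorem 2.11 shows that the formula persists when the tori form a Cantor family with chaotic regions in between.

We apply these results to periodic flows. Let $\mathbb T$ be the circle of radius one, let $M=\mathbb T^3$ with constant $U$, and let $b$ have mean zero. For $e\in\mathbb Z^3\setminus\{0\}$, the effective diffusivity of the lifted diffusion in direction $e$ is

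$$D_c(e)=|e|^2+\tfrac12c^2\sigma^2_{cb}(b\cdot e).$$

Let $\mathcal T_e$ be the family of invariant tori on which $x\mapsto\exp(i\,e\cdot x)$ is not homotopic to a constant. These are the tori whose connected lifts to $\mathbb R^3$ are unbounded in direction $e$.

**Theorem 2.12.** *In this setting, assume (A1) and (A2). Then $\lim_{c\to\infty}c^{-2}D_c(e)>0$ if and only if $\mathrm{Mod}(\mathcal T_e)>0$.*

*Proof.* Write $b=\operatorname{curl}a$ with $a\in C^1$, and put $j=e\times a$. Then $-\operatorname{div}j=b\cdot e$. By (2), the limit vanishes exactly when $j\perp\mathcal G$.

If $\Sigma\notin\mathcal T_e$, then $e=\nabla\xi$ near $\Sigma$ for a smooth function $\xi$. There $j=\operatorname{curl}(\xi a)-\xi b$, so $\mathrm{Fl}_\Sigma(j)=0$ by (4). If $\mathrm{Mod}(\mathcal T_e)=0$, Proposition 2.5 therefore gives $j\perp\mathcal G$.

Now suppose that $j\perp\mathcal G$ and $\mathrm{Mod}(\mathcal T_e)>0$. Countable families have modulus zero. By Proposition 2.5 and Lemma 2.10, there are uncountably many tori in $\mathcal L\cap\mathcal T_e$ with the same class, the same flux of $j$, and uniformly bounded area. By separability they include distinct tori $\Sigma$ and $\Sigma_n$ such that $\Sigma_n\to\Sigma$ in the Hausdorff metric and $T_{\Sigma_n}\to T_\Sigma$ weakly.

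Write $T_{\Sigma_n}-T_\Sigma=\nabla\kappa_n$ as in (3), with $\kappa_n=0$ on a fixed ball away from $\Sigma$. By compactness in $BV$, $\kappa_n\to0$ in $L^1$. The function $\kappa_n$ is integer valued and locally constant off $\Sigma\cup\Sigma_n$. So it eventually vanishes on any given compact subset of $M\setminus\Sigma$.

We claim that $\kappa_n=\pm1_{G_n}$ for large $n$, where $G_n$ is a component of $M\setminus(\Sigma\cup\Sigma_n)$. Since $\kappa_n$ jumps by one across each torus, there are two or three components. If there are two, the claim is clear. If there are three, then $\Sigma$ separates $M$, and $\kappa_n$ vanishes somewhere on each of its sides. It thus vanishes on the side which does not contain $\Sigma_n$, equals $\pm1$ between the tori, and vanishes on the third component.

The sets $G_n$ are open and invariant. Equality of the fluxes gives $\int_{G_n}b\cdot e\,d\pi=0$. Along a subsequence, the normalized volumes on $G_n$ converge to an invariant probability measure $\mu$ on $\Sigma$ with $\int b\cdot e\,d\mu=0$.

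This integral is the value of the asymptotic cycle of $\mu$ on the class of $\exp(i\,e\cdot x)$ (see [22]), which is a nonzero element of $H^1(\Sigma;\mathbb Z)$. On an irrational torus the asymptotic cycle is a nonzero vector of irrational slope, so the value cannot vanish. This is a contradiction. $\square$

Remark 3 : For $b\in C^{1,\delta}$, consider the minimal speed of pulsating fronts of $\partial_sT=L_{cb}T+T(1-T)$ in direction $e$. El Smaily and Kirsch and Zlatoš proved that this speed, divided by $c$, converges to

$$\max\big\{|e|^{-1}\langle b\cdot e,v^2\rangle:\ v\in\mathcal N,\ \|\nabla v\|\le\|v\|=1\big\},$$

with the sign convention of [11] (see [10] and [25]). The maximum is positive exactly when $b\cdot e$ is not orthogonal to $\mathcal N$. For one implication, test with multiples of $1+\varepsilon v$. For the other, note that truncations of $v^2$ belong to $\mathcal N$. So, under the assumptions of Theorem 2.12, fronts are sped up linearly if and only if $\mathrm{Mod}(\mathcal T_e)>0$. This is the three-dimensional counterpart of the criterion by unbounded periodic streamlines in [10].

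**2.3. The case of skew products.** Here $M=\mathbb T^{d-1}\times\mathbb T$, with points $(x,z)$ and constant $U$, so that $V(0)=2$. We use the skew products of Furstenberg (1961), built by rational approximation in the manner of Anosov and Katok (1970) (see [15] and [3]).

Enumerate $\mathbb Z^{d-1}\setminus\{0\}$ as $\ell_1,\ell_2,\dots$, and start with a closed ball $B_0\subset\mathbb R^{d-1}$. At step $n$ make three choices:

1. a rational vector $\alpha_n$ in the interior of $B_{n-1}$, with $\ell_n\cdot\alpha_n\neq0$ and not parallel to an earlier one;
2. a real trigonometric polynomial $\psi_n$ with $\alpha_n\cdot\nabla\psi_n=0$;
3. a closed ball $B_n\subset B_{n-1}$ around $\alpha_n$, so small that every $\alpha\in B_n$ satisfies $\ell_n\cdot\alpha\ne0$ and $|\alpha\cdot\nabla\psi_n|\le2^{-n}$ on the complex strip $|\operatorname{Im}x|\le1$.

In the second choice, $\psi_n$ is an arbitrary real trigonometric polynomial on the quotient of $\mathbb T^{d-1}$ by the closed orbits of $\alpha_n$. This quotient is a torus of dimension $d-2$.

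Take $\alpha\in\bigcap B_n$. Its coordinates are rationally independent, and

$$b(x,z)=\Big(\alpha,\ \sum_n\alpha\cdot\nabla\psi_n(x)\Big)$$

is real analytic and divergence free. It has neither zeros nor periodic orbits. If $\psi=\sum\psi_n$ converges in $L^1$, then $\exp(i(z-\psi(x)))$ is invariant under the flow.

**Theorem 2.13.** *Let $d\ge4$ and $\varepsilon>0$. There is a real analytic divergence free field on $\mathbb T^d$ whose orbits are all dense and for which $\liminf_{|c|\to\infty}V(c)\ge(1-\varepsilon)V(0)$.*

*Proof.* A torus of dimension $d-2\geq2$ carries unbounded nonnegative $H^1$ functions. Using their Fejér means, choose $\psi_n\ge0$ with $\|\psi_n\|_{H^1}\le2^{-n}\sqrt\varepsilon$ and $\max\psi_n\ge n$. Then $\psi$ is essentially unbounded and $\|\nabla\psi\|^2\le\varepsilon$. The function $u=\cos(z-\psi)$ has mean zero and belongs to $\mathcal N$. Hence

$$\sigma^2_\infty\big(u/\|u\|\big)\ge\frac{2\|u\|^2}{\|\nabla u\|^2}=\frac2{1+\|\nabla\psi\|^2}\ge(1-\varepsilon)V(0).$$

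Suppose that some orbit is not dense, and take a minimal set in its closure. This set projects onto $\mathbb T^{d-1}$. Each rotation in $z$ maps it either to itself or to a disjoint set. The rotations which preserve it form a proper closed subgroup, of finite order $k$. The set is therefore $\{e^{ikz}=g(x)\}$ for a continuous $g$ with $|g|=1$, and $e^{ikz}\bar g(x)$ is invariant.

By ergodicity of the linear flow, $e^{ik\psi}$ is almost everywhere a constant multiple of $g$. Locally, $k\psi$ thus differs from a continuous function by a function with values in a discrete set. Since $\psi$ is continuous on almost every line parallel to an axis, this difference is locally constant. So $\psi$ is essentially bounded, which is a contradiction. $\square$

The same construction shows that modulus cannot be replaced by volume in Theorem 2.7. The example is a variant of [23, Example 2] in which the tori have finite area.

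**Proposition 2.14.** *There is a real analytic drift on $\mathbb T^3$, satisfying (A1) and (A2), such that every point lies on an invariant torus and yet $V(c)\to0$.*

*Proof.* For $d=3$, each $\psi_n$ is a function of one variable. Choose it with mean zero and with

$$\|\psi_n\|_\infty+\|\nabla\psi_n\|_{L^1}\le2^{-n},\qquad\|\nabla\psi_n\|\ge1 .$$

The $\psi_n$ have disjoint Fourier supports. So $\psi$ is continuous and belongs to $W^{1,1}$, but not to $H^1$.

The graphs $z=\psi(x)+t$ are invariant and fill $\mathbb T^3$. Their traces on almost every transversal $\{x_1=\text{const}\}$ have finite length, so they belong to $\mathcal T$.

Let $u\in\mathcal N$. By ergodicity of the linear flow, its $k$-th Fourier coefficient in $z$ is a constant multiple of $e^{-ik\psi}$. This coefficient belongs to $H^1$, while $|\nabla e^{-ik\psi}|=|k||\nabla\psi|$. It therefore vanishes for $k\ne0$. So $u$ is constant, and (1) applies. $\square$
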